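# Non-Deterministic Strategy Iteration Takes Θ(nᵈ) Steps in the Worst Case for Every Odd Number d ≥ 3 of Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luttenberger's algorithm solves a parity game with $n$ nodes and $d$ colors by iterating over non-deterministic strategies. He bounds the number of improvement steps by $n(n/d+1)^d$. We study how far this bound can be lowered.

For every odd $d\ge3$ and every $k\ge1$, we construct an arena with $d$ colors and $O(dk)$ nodes and edges on which the algorithm needs at least $k^d$ steps. The run starts from the usual initial strategy and takes the locally optimal improvement ("all profitable switches") in every step. The same arenas work for the deterministic version of this heuristic.

For fixed odd $d\ge3$, the worst case of both versions is $\Theta(n^d)$. If improvements may be selected arbitrarily, it is $\Theta(n^{d+1})$, which matches Luttenberger's bound. For fixed even $d\geq4$, we determine the worst case of the heuristic up to a factor $O(n)$.

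## 1 Introduction

In a parity game, two players move a token through a finite directed graph whose $n$ nodes carry colors from $\{0,\dots,d-1\}$. Player 0 wins if the largest color seen infinitely often is even. In model checking and synthesis, the graph is typically large while $d$ is small. Algorithms are therefore often compared by the degree of their running time for fixed $d$.

Strategy iteration evaluates a strategy of player 0, replaces it by a better one, and repeats. Vöge and Jurdziński [VJ00] gave a discrete version for parity games. Luttenberger [Lut08] combined the color profiles of [BSV03] and the escape sink of [BSV04] with *non-deterministic* strategies. In his setting, the set of all improving edges is itself a strategy, and it is at least as good as any strategy contained in it. Choosing this set in every step is his formulation of Schewe's optimal improvement rule [Sch08]. The method is used in the synthesis tool Strix [MSL18].

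The bound $n(n/d+1)^d$ of [Lut08] simply counts the values that the nodes can take. It makes no use of local optimality. Its exponent is also about twice that of small progress measures [Jur00], which count only every second color. So one might expect the locally optimal rule to do much better. Other algorithms even achieve running times $f(d)\,n^{O(1)}$ [CJKLS17].

Friedmann [Fri11] proved that both the Vöge–Jurdziński rule and Schewe's rule can need exponentially many steps. Lower bounds for other rules followed, for example in [DLM23, DLMM25]. Friedmann's games are binary counters that use new colors for every bit, so they do not determine the degree for fixed $d$. To our knowledge, no lower bound of the form $n^{\Omega(d)}$ has been published for the locally optimal rule.

We show that every color, even or odd, can contribute a factor $\Omega(n/d)$. For odd $d\geq3$, the locally optimal rule needs at least
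$$\lfloor n/(Cd)\rfloor^d$$
steps in the worst case, where $C$ is an absolute constant. For fixed odd $d\ge3$, this has the right order. Local optimality then gains exactly a factor $\Theta(n)$ over the worst selection of improvements, and only a constant factor over the deterministic heuristic, when worst cases are compared.

Our arenas are counters with one digit for each positive color and a clock that counts color 0. Two ideas come from [Fri11]: a lane along which a single improvement travels, and even cycles that player 0 is kept from closing. Keeping two nodes busy in alternate steps also occurs in [SS05]. The new task is to run a counter in base $k$ with only one color per digit, without making the clock occupy further colors.

**Organization:** Section 2 recalls the algorithm. Section 3 defines the arenas, and Section 4 follows the algorithm on them. Section 5 treats deterministic strategies and the upper bound. Proofs omitted from the main text are in the appendix.

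## 2 Preliminaries

We follow [Lut08]. An arena has nodes $V=V_0\uplus V_1$, each with a color and at least one successor. The *escape arena* adds a sink $\bot$ and an edge from every node of $V_0$ to $\bot$. A cycle is *even* or *odd* according to its largest color. We assume that no odd cycle lies within $V_1$.

The *profile* $\wp(\pi)\in\mathbb Z^d$ of a finite path counts its nodes of each color. We write $[i]$ for the profile of one node of color $i$. Two profiles are compared at the largest color in which they differ. The larger entry is better ($\succ$) if this color is even, and the smaller entry is better if it is odd. This order is invariant under translation, and a cycle is even exactly if its profile is $\succ0$. An infinite play has value $\infty$ if player 0 wins it, and $-\infty$ otherwise.

A *strategy* $\sigma$ selects a non-empty set of outgoing edges at each node of $V_0$. It is *reasonable* if these edges and the edges of player 1 form no odd cycle. Its *valuation* $\mathcal V_\sigma(v)$ is the min-max value of a play from $v$ when player 0 is confined to $\sigma$. The usual initial strategy is $\sigma_\bot=V_0\times\{\bot\}$.

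For reasonable $\sigma$, the function $x=\mathcal V_\sigma$ satisfies $x(\bot)=0$ and
$$
x(v)=\wp(v)+\max_{(v,v')\in\sigma}x(v')\quad(v\in V_0),\qquad
x(v)=\wp(v)+\min_{(v,v')\in E}x(v')\quad(v\in V_1).\tag{1}
$$
We call $x(v')$ the *offer* of the edge $(v,v')$. The set $I_\sigma$ of *improvements* consists of the edges of player 0 with $x(v)\preceq\wp(v)+x(v')$. An improvement is *strict* if this inequality is strict. A strategy contained in $I_\sigma$ is a *direct improvement*.

At nodes of value $\infty$, we let $I_\sigma$ contain only the edges of $\sigma$ leading to such nodes. This avoids creating odd cycles in a region already won. The convention matters only for upper bounds, since all valuations in our lower bounds are finite.

Besides (1), we use the following facts from [Lut08, Section 4] about a reasonable $\sigma$.

* Every finite value of $\mathcal V_\sigma$ is the profile of a simple path to $\bot$.
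* Every direct improvement $\sigma'$ is reasonable, and $\mathcal V_\sigma\preceq\mathcal V_{\sigma'}$. The inequality is strict at every node where $\sigma'$ contains a strict improvement.

An *improvement step* passes to a direct improvement that contains a strict improvement. The heuristic "all profitable switches" has two versions.

* The *non-deterministic iteration* replaces $\sigma$ by $I_\sigma$.
* The *deterministic iteration* uses one edge per node. It switches every node that has a strict improvement to an edge of maximal offer.

Both stop when no strict improvement is left.

**Lemma 1.** *Let $\sigma$ be reasonable or deterministic. If a finite-valued $x$ with $x(\bot)=0$ satisfies (1), then $\sigma$ is reasonable and $x=\mathcal V_\sigma$.*

For a deterministic reasonable strategy $\rho$, call the edges of $I_\rho\setminus\rho$ *live*. The next lemma lets us describe a non-deterministic run by deterministic strategies.

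**Lemma 2.** *Let $\rho,\rho'$ be deterministic reasonable strategies with finite valuations. Suppose that every edge of $\rho'\setminus\rho$ is live for $\rho$, and that every edge live for $\rho'$ is neither used by $\rho$ nor live for $\rho$. Then $\mathcal V_{I_\rho}=\mathcal V_{\rho'}$.*

Indeed, $I_\rho$ contains $\rho'$ but no strict improvement of $\rho'$. So $\mathcal V_{\rho'}$ satisfies (1) for $I_\rho$, and Lemma 1 applies.

## 3 Counter Arenas

Fix an odd $d\ge3$ and $k\ge1$. Put $h=d-1$ and $K=4k$. An integer added to a profile stands for that multiple of $[0]$. The *coarse part* $\bar x$ of a profile $x$ is obtained by setting its entry for color 0 to zero.

### 3.1 Counter Values

A *word* is a sequence $w=(a_h,a_{h-1},\dots,a_j)$ with $1\le j\le h$, whose letters lie in $\{1,\dots,K\}$, and in which every letter except possibly the last is divisible by 4. Its *cell* is the pair $(j,a_j)$. The words form a tree rooted at the empty sequence $w_0$.

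List the words lexicographically, with prefixes first, as $w_1<w_2<\dots<w_M$. There are $M\ge4k^{d-1}$ of them. The parent of $w_{m+1}$ is always a prefix of $w_m$. Let $P_m$ be the set of non-empty prefixes of $w_{m-1}$ and of $w_m$, these words included.

**Lemma 3.**

* **(a)** *The last letter of $w_m$ is congruent to $m$ modulo 4.*
* **(b)** *Words of equal length in $P_{m-1}\cup P_m$ are siblings whose last letters differ by at most 2.*

For $1\le j\le h$ and $1\le a\le K$, define the following profiles.

| | $f_j(a)$ | $\varepsilon_j$ | $\delta_j$ |
|---|---|---|---|
| $j$ even | $5a\,[j]$ | $[j]$ | $0$ |
| $j$ odd | $5(K+1-a)\,[j]$ | $-[j]$ | $[j]$ |

In both cases $\varepsilon_j\succ0$, $\delta_j\preceq0$ and $f_j(a+1)=f_j(a)+5\varepsilon_j$. For $w=(a_h,\dots,a_j)$, let
$$\operatorname{cap}(w)=[1]+\sum_{i=j}^hf_i(a_i),\qquad \operatorname{low}(w)=\operatorname{cap}(w)-\varepsilon_j .$$

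**Lemma 4.** *Let $w,w'$ be words, where $w$ ends at position $j$.*

* **(a)** *If $w<w'$ and $w$ is not a prefix of $w'$, then $\operatorname{cap}(w)\prec\operatorname{low}(w')+2[1]+\delta_j$.*
* **(b)** *If $w<w'$, then $\operatorname{low}(w)\prec\operatorname{low}(w')+[1]$.*
* **(c)** *If $w\ge w'$ or $w$ is a prefix of $w'$, then $\operatorname{low}(w')+[1]+\delta_j\prec\operatorname{cap}(w)$.*
* **(d)** *For $1\le i<h$ and $1\le a\le K$, we have $\delta_{i+1}+f_i(a)\prec[1]+\delta_i$.*

### 3.2 The Arena

An edge labeled with a non-negative profile stands for a path through new nodes of player 1 that have exactly this profile. Its offer is thus the label plus the value of its head.

The arena $\mathcal B_{d,k}$ has a node $s_d$ of player 0 with color 1, whose only edge is a self-loop. For each $j\in\{1,\dots,h\}$, it has a path of $5(K+1)$ nodes of player 1 and color $j$ leading to a node $s_{j+1}$. On this path, $c_{j,a}$ is the node from which the rest of the path has profile $f_j(a)$. The node $c'_{j,a}$ is the one with profile $f_j(a)-\varepsilon_j$.

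The remaining nodes have color 0 and are listed below, with labels in angle brackets. Here $\lambda,\mu\in\{0,1\}$, $1\le i\le2dK+3$ and $1\le j\le h$. The index $p=(j,a)$ ranges over all cells, and $D_p=2(jK+a)$ is the *deadline* of $p$.

| Node | Owner | Edges |
|---|---|---|
| base $b_\lambda$ | 0 | to all $o_{j,a}$ with $a\equiv\lambda\pmod 2$ |
| $q_{\lambda,0}$ | 1 | to $b_\lambda$ $\langle[1]\rangle$ |
| $q_{\lambda,i}$ | 1 | to $q_{\lambda,i-1}$ $\langle2[0]\rangle$ |
| lane node $\ell_{\lambda,i}$ | 0 | *rest:* to $q_{\lambda,i}$; *advance:* to $\ell_{\lambda,i-1}$, or to $b_{1-\lambda}$ if $i=1$ |
| signal $e_\mu$ | 1 | to all $\ell_{\lambda,i}$ with $i\equiv\mu\pmod2$, in both lanes |
| $g_p$ | 1 | to $e_0$; to $q_{0,D_p}$ $\langle2[0]\rangle$; to $q_{1,D_p}$ $\langle2[0]\rangle$ |
| $u_p$ | 0 | *exit:* to $g_p$ $\langle\delta_j+[1]\rangle$; *loop:* to $r_p$ |
| $v_p$ | 0 | *exit:* to $e_1$ $\langle\delta_j+[1]+[0]\rangle$; *loop:* to $u_p$ |
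| $r_p$ | 1 | to $v_p$; to $c_p$ |
| output $o_p$ | 1 | to $u_p$; to $c'_p$ |
| selector $s_j$ | 0 | *default:* to $e_0$ $\langle\delta_j\rangle$; to all $u_{j,a}$ with $4\mid a$ |

The arena has $d$ colors and $O(dk)$ nodes and edges. It has no cycle within $V_1$.

The construction works as follows. If both loop edges of a cell are used, player 1 has to leave the even cycle $u_p\,r_p\,v_p$ for $c_p$. The cell then stores a counter value. The two signals overtake each other in every step, which keeps the two loop edges from being improvements at the same time. At the deadline, $g_p$ stops following its signal, and the cell can close. This raises a base, which restarts the clock and reopens the cells whose values have become obsolete.

## 4 Strategy Improvement on Counter Arenas

The run consists of *rounds* $m=2,\dots,M-1$. In round $m$, let $p$ be the cell of $w_{m+1}$, and put
$$T=D_p,\qquad \lambda=(m-1)\bmod2,\qquad y=\operatorname{low}(w_{m-1}),\qquad y_j=y+2[1]+\delta_j .$$
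The round has the times $t=0,\dots,T+1$. Its last time is odd and is followed by time 0 of the next round.

A cell is *closed* if both its loop edges are used, and *open* if both its exits are used. We define a deterministic strategy $\rho_{m,t}$.

* **Cells.** The cells of the words in $P_m$ are closed. At $t=0$, so are those of $P_{m-1}\setminus P_m$, which we call *stale*. At $t=T$, the node $u_p$ loops and $v_p$ exits. At $t=T+1$, the cell $p$ is closed. In all other cases a cell is open.
* **Selectors.** Let $Q=P_{m-1}\cup P_m$ if $t=0$, and $Q=P_m$ otherwise. If a word of $Q$ has cell $(j,a)$ with $4\mid a$, then $s_j$ moves to $u_{j,a}$. Otherwise it uses its default edge. A selector is *stale* if it moves to a stale cell. The node $s_d$ escapes.
* **Bases.** The base $b_\lambda$ moves to the output of the cell of $w_{m-1}$, and $b_{1-\lambda}$ to that of $w_m$.
* **Lanes.** The node $\ell_{\lambda,i}$ advances exactly if $i\le t$. All nodes of lane $1-\lambda$ rest when $t\ge1$. At $t=0$, the initial segment of that lane left from the previous round still advances. For $m=2$, this segment is empty.

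By Lemma 3, this is well defined. A cell $(j,a)$ that is not closed is called *ripe* if the coarse value of $c_{j,a}$ is $\succ y_j$.

**Lemma 5.** *The strategy $\rho_{m,t}$ is reasonable and has a finite valuation $x$ with the following properties.*

* **(a)** *In the closed cell of a word $w$, the nodes $u,v,r$ have coarse value $\operatorname{cap}(w)$, and the output has coarse value $\operatorname{low}(w)$.*
* **(b)** *The default edge of $s_j$ has coarse offer $y+[1]+\delta_j$. In a cell $(j,a)$, the offers $\alpha$ and $\beta$ of the exits of $u$ and $v$ have coarse part $y_j$. Moreover,*
$$\alpha=\beta+3\quad\text{if $t$ is even and }t<D_{j,a},\qquad\alpha\preceq\beta-3\quad\text{otherwise.}$$
* **(c)** *Let $t\ge1$. The cell $p$ is ripe until it closes, and all other ripe cells have deadlines greater than $T$. Cells that were stale at time 0 are not ripe. Every cell $(j,a)$ that is neither closed nor ripe satisfies $\bar x(c_{j,a})\prec y_j$.*
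* **(d)** *In a cell $(j,a)$ that is not closed, $u$ and $v$ have coarse value $y_j$.*

**Lemma 6.** *Every live edge of $\rho_{m,t}$ is one of the following.*

* **(L1)** *The advance edge of $\ell_{\lambda,t+1}$.*
* **(L2)** *For even $t$, the loop edge of $v$ in a cell that is not closed. For odd $t$, the loop edge of $u$ in a ripe open cell.*
* **(L3)** *For $t=0$, the rest edge of an advancing node of lane $1-\lambda$, an exit of a stale cell, or an unused edge of a stale selector.*
* **(L4)** *For $t=T+1$, the edge $(b_\lambda,o_p)$, or the edge from a selector to $u_p$ if there is one.*

*The edges in (L1) and (L4), and the rest, exit and default edges in (L3), are strict improvements and the unique best edges at their nodes. The loop edges of $u_p$ at time $T-1$ and of $v_p$ at time $T$ are strict improvements too.*

### 4.1 All Profitable Switches

**Proposition 7.** *On $\mathcal B_{d,k}$, the non-deterministic iteration started from $\iota=\rho_{2,0}$ passes through the valuations of all $\rho_{m,t}$ in order. This takes at least $k^d$ steps.*

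*Proof.* Since $I_\sigma$ depends only on the finite valuation of $\sigma$, it suffices to check the hypotheses of Lemma 2 for consecutive strategies $\rho,\rho'$. Each edge of $\rho'\setminus\rho$ is one of the strict improvements named at the end of Lemma 6.

Now take an edge that Lemma 6 lists for $\rho'$. It is not listed for $\rho$: the edge (L1) moves on, the parity in (L2) alternates, and (L3) and (L4) occur once per round and concern different edges.

It is also not used by $\rho$. For (L1), (L3) and (L4), this is immediate from the definition of the strategies. For (L2), the only loop edges ever given up are those of stale cells, in the step from time 0 to time 1. These cells are not ripe at time 1, so their loop edges are not listed.

Each round contains more than $2K$ steps, and $(M-2)\cdot2K\ge k^d$. ∎

### 4.2 The Initial Strategy

To start from $\sigma_\bot$, we block all edges outside $\iota$ until a timer runs out. The arena $\mathcal A_{d,k}$ is obtained from $\mathcal B_{d,k}$ as follows.

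1. Subdivide every edge leaving a node of color 0 by a *guard*, a new node of player 1 and color 0. On paths from old nodes to $s_d$, this doubles the count of color 0, which preserves all comparisons.
2. Let $N-1$ be the number of nodes of player 0 in $\mathcal B_{d,k}$, and $H-1$ the number of its nodes of color $h$. Add a path of $H$ nodes of player 1 and color $h$ that starts at a node $z_0$ and leads to $s_d$. Add nodes $z_1,\dots,z_N$ of player 0 and color 1, with edges $(z_i,z_{i-1})$.
3. Give every guard on an edge of player 0 outside $\iota$ a second edge, to $z_N$.

**Lemma 8.** *Start either iteration on $\mathcal A_{d,k}$ from $\sigma_\bot$. After $N$ steps, it reproduces its run on $\mathcal B_{d,k}$ from $\iota$, with color 0 counted twice, for as long as that run has finite valuations.*

Together with Proposition 7, this proves the main result.

**Theorem 9.** *For every odd $d\ge3$ and every $k\geq1$, the arena $\mathcal A_{d,k}$ has $d$ colors and at most $Cdk$ nodes and edges, where $C$ is an absolute constant. On it, the non-deterministic iteration started from $\sigma_\bot$ takes at least $k^d$ steps.*

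## 5 Comparison with Deterministic Strategies

The deterministic iteration is the Vöge–Jurdziński algorithm with color profiles, in the form considered in [Lut08, Section 5]. On our arenas, it takes the loop edges in (L2) and, unless the cell is due to close, gives them up one step later. This does not disturb the counter.

**Theorem 10.** *Let $d\ge3$ be odd and $k\ge1$.*

* **(a)** *On $\mathcal A_{d,k}$, the deterministic iteration started from $\sigma_\bot$ takes at least $k^d$ steps.*
* **(b)** *There is an arena with $d$ colors and $O(dk)$ nodes and edges on which some sequence of improvement steps from $\sigma_\bot$ has length at least $k^{d+1}$.*

### 5.1 Bounds on the Number of Improvement Steps

Call an improvement step *greedy* if, at each node of $V_0$ with finite value, the new strategy contains an edge of maximal offer. Both iterations take only greedy steps.

**Theorem 11.** *In an arena with $n$ nodes and $d\ge2$ colors, every sequence of greedy improvement steps from a reasonable strategy has length at most*
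$$3(n+1)\Bigl(\frac n{d-1}+1\Bigr)^{d-1}.$$

The proof uses the decomposition of long walks into cycles that is familiar from value iteration [ZP96]. As far as we recall, Schewe [Sch08] obtains a bound of the same order for his formulation, so we claim no novelty for this order.

Taking $k=\Theta(n/d)$ in Theorems 9 and 10 gives the following. The upper bound for arbitrary steps is Luttenberger's.

**Corollary 12.** *Fix an odd $d\ge3$. Consider arenas with at most $n$ nodes and $d$ colors, and start from $\sigma_\bot$. The worst-case number of steps is $\Theta(n^d)$ for both versions of "all profitable switches". For arbitrary improvement steps it is $\Theta(n^{d+1})$.*

## 6 Conclusions

For a fixed odd number $d\ge3$ of colors, the step bound of [Lut08] has the right order, and the locally optimal choice lowers its degree by exactly one. Three colors already force a cubic number of steps. In particular, no better analysis can give this algorithm a bound of the form $f(d)\,n^{O(1)}$, or the exponent $d/2+O(1)$ of small progress measures.

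For fixed even $d\ge4$, our results place the worst case of the heuristic between $\Omega(n^{d-1})$ and $O(n^d)$, and we leave its exact order open. We have not optimized the constant $C$. Our arenas are sparse but have unbounded out-degree, so they do not address Luttenberger's separate bound for out-degree two.

## A Missing Proofs

### A.1 Preliminaries

**Proof of Lemma 1.** At each node, choose an edge attaining the optimum in (1). Let $\rho\subseteq\sigma$ and $\tau$ be the chosen edges of players 0 and 1.

Along $\rho$ and all edges of player 1, we have $x(v)\preceq\wp(v)+x(v')$. Summing shows that all cycles formed by these edges are even, and that every play from $v$ along them has value $\succeq x(v)$. If $\sigma$ is deterministic, then $\sigma=\rho$, so $\sigma$ is reasonable.

Along $\sigma\cup\tau$, the reverse inequality holds. A cycle formed by these edges would be odd, so there is none. Hence every play from $v$ along them is finite and has value $\preceq x(v)$. ∎

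### A.2 Counter Arenas

**Proof of Lemma 3.** (a) We have $w_1=(1)$. If $w_m$ ends in a letter $a$ not divisible by 4, then $w_{m+1}$ ends in $a+1$. Otherwise $w_{m+1}$ ends in 1, or in $a'+1$ for a letter $a'$ divisible by 4.

(b) Let $w<w'$ be two such words, and let $w$ be a prefix of $w_i$, where $i\ge m-2$. Then $w_i<w'\le w_m$, so at most two words lie in the interval $(w_i,w']$. If $w$ and $w'$ are siblings, this interval contains all siblings after $w$ up to $w'$, and the claim follows.

Otherwise, their parents are different and both end in multiples of 4. The interval then contains $w'$, its parent, and the sibling just before that parent. This is a contradiction. ∎

**Proof of Lemma 4.** (a) Let $i\ge j$ be the highest position at which the words differ. The profiles $\operatorname{cap}(w)$ and $\operatorname{low}(w')$ agree above color $i$. In color $i$, the second is better by at least 4. Adding $2[1]+\delta_j$ changes this entry by at most 3 and changes no higher entry.

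(b) If $w$ is not a prefix of $w'$, this follows from (a). Otherwise $j\ge2$, and the leading term of $\operatorname{low}(w')-\operatorname{low}(w)$ is $\varepsilon_j$.

(c) If $w\ge w'$, then $\operatorname{low}(w')\preceq\operatorname{low}(w)\prec\operatorname{cap}(w)$ by (b), and $[1]+\delta_j\prec0$. If $w$ is a proper prefix of $w'$, then $\operatorname{low}(w')-\operatorname{cap}(w)$ involves only colors below $j$. For odd $j$, the term $\delta_j=[j]$ decides the comparison. For even $j$, the positive entry in the odd color $j-1$ decides it.

(d) For even $i$, the term $\delta_{i+1}=[i+1]$ decides. For odd $i$, the left side has at least five nodes of color $i$, the right side has at most two, and neither has a higher color. ∎

### A.3 Strategy Improvement on Counter Arenas

**Proof of Lemma 5.** Restrict player 0 to $\rho_{m,t}$, and delete the edge from $r$ to $v$ in every closed cell. The remaining graph is acyclic, as the following order shows.

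* If a closed cell belongs to a word $w$ ending at position $j<h$, then $s_{j+1}$ moves to the closed cell of the parent of $w$. So closed cells and their outputs lead only to closed cells at higher positions, or to $s_d$.
* The bases lead to these outputs. The nodes $q$, the lanes, the signals and the nodes $g$ then follow in this order.
* The other cells and the default edges lead, without a cycle, to the nodes already mentioned.

Define $x$ by backward induction in this graph. In a closed cell we get $x(v)=x(c)+3$, so restoring the deleted edge preserves (1). By Lemma 1, $x$ is the valuation.

(a) We have $x(s_d)=[1]$ and $x(c_{j,a})=f_j(a)+x(s_{j+1})$. The claim follows by induction on the length of $w$.

(b) By (a), the bases have coarse values $\bar x(b_\lambda)=y$ and $\bar x(b_{1-\lambda})=\operatorname{low}(w_m)$. Put $z=x(q_{\lambda,0})$, so that $\bar z=y+[1]$. Then $x(q_{\lambda,i})=z+3i$, and $x(\ell_{\lambda,i})=z+3i+1$ for $i>t$.

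Every other lane node, and every node $q_{1-\lambda,i}$, has coarse value $y$, $\operatorname{low}(w_m)$ or $\operatorname{low}(w_m)+[1]$. By Lemma 4(b), all three exceed $\bar z$. Let $E_\mu$ be the least integer greater than $t$ with parity $\mu$. Then
$$x(e_\mu)=z+3E_\mu+2,\qquad x(g_{j,a})=z+3\min(E_0,D_{j,a})+3 .$$
This gives the stated coarse offers, and
$$\alpha-\beta=3\bigl(\min(E_0,D_{j,a})-E_1\bigr).$$
Since deadlines are even, the two cases follow.

(c) Consider a cell $(j,a)$ that is not closed. If $s_{j+1}$ uses its default edge, then
$$\bar x(c_{j,a})=y+[1]+\delta_{j+1}+f_j(a)\prec y_j$$
by Lemma 4(d).

Otherwise $s_{j+1}$ moves to the cell of some $w^*\in P_m$, or $j=h$ and we let $w^*$ be empty. Then $\bar x(c_{j,a})=\operatorname{cap}(w)$ for the word $w=w^*a$, and $w\notin P_m$. There are two cases.

* If $w<w_{m-1}$, then $\operatorname{cap}(w)\prec y_j$ by Lemma 4(a). This covers a cell that was stale, because $s_{j+1}$ has not moved since time 0.
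* If $w>w_m$, the cell is ripe by Lemma 4(c). Here $w^*<w_{m+1}\le w$. So $w_{m+1}$ is $w$, a smaller sibling of $w$, or a longer word. In the last two cases, $T<D_{j,a}$.

The parent of $w_{m+1}$ is empty or lies in $P_m$. So the last case applies to $p$, with $w=w_{m+1}$.

(d) For open cells this follows from (b). For $p$ at time $T$, ripeness gives $x(r_p)=\beta+2$. ∎

**Proof of Lemma 6.** We go through the nodes of player 0. An unused edge is *worse* if its offer is strictly below that of the edge in use. Worse edges are not live.

*Escapes.* At $s_d$, the self-loop is worse than escaping. At every other node of player 0, the offer in use has a positive entry in the even top color $h$, so escaping is worse.

*Lanes.* If a node and its predecessor both rest, the advance edge is worse by $2[0]$.

In lane $\lambda$, the advance edges at positions $i\le t+1$ have coarse offer $\operatorname{low}(w_m)$. This exceeds the coarse offer $y+[1]$ of the rest edges.

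In lane $1-\lambda$, the advance edges of the advancing nodes and of the first resting node have coarse offer $y$. The rest edges have coarse offer $\operatorname{low}(w_m)+[1]\succ y$. This gives (L1) and the first part of (L3).

*Closed cells.* The loop edges in the cell of $w$ have coarse offer $\operatorname{cap}(w)$, and the exits have coarse offer $y_j$. If the cell is stale, the exits are strict improvements by Lemma 4(a). Otherwise they are worse by Lemma 4(c).

*Open cells.* The loop edge of $v$ offers $\alpha+1$, so it is worse at odd times. The loop edge of $u$ offers $1+\min(\beta+1,x(c))$. It is worse at even times before the deadline, since then $\alpha=\beta+3$. For $t\ge1$, it is also worse if the cell is not ripe. By Lemma 5(c), no ripe open cell has reached its deadline. This gives (L2).

*The cell $p$.* At times $T-1$ and $T$, the loop edge of $u_p$ offers $\beta+2\succ\alpha$. So it is a strict improvement at time $T-1$, and the exit of $u_p$ is worse at time $T$. At time $T$, the loop edge of $v_p$ offers $\beta+3\succ\beta$.

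*Selectors.* At $s_j$, the default edge is better than every edge to a cell that is not closed. An edge to a closed cell is worse than the default edge if the cell is stale, and better otherwise, by Lemma 4(a) and (c). By Lemma 3(b), at most one successor of $s_j$ lies in a closed cell. The strategy uses that edge, except in the case of $p$ at time $T+1$. This gives the selector parts of (L3) and (L4).

*Bases.* The output of a cell that is not closed has coarse value at most $y_j\prec y$. Outputs of closed cells are ordered like their words. By Lemma 3(a), $b_\mu$ has an edge to the output of the cell of $w_i$ exactly if $i\equiv\mu\pmod2$. So each base uses its unique best edge, except that at time $T+1$ the edge $(b_\lambda,o_p)$ is better. ∎

**Proof of Lemma 8.** The node $z_i$ has value $[1]$ before step $i$, and value $H[h]+(i+1)[1]$ from step $i$ on. Indeed, its edge is worse than escaping until its successor has acquired the color $h$.

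Before step $N$, each guard with an edge to $z_N$ therefore has value $\prec0$. Moving to it is worse than escaping. So the first $N$ steps use only edges of $\iota\cup\sigma_\bot$ at the old nodes.

This strategy has the same cycles as $\iota$. By Lemma 1, it also has the same valuation, because escaping is worse wherever $\iota$ does not escape. In particular, all values during these steps are finite.

A strict improvement at an old node is now necessarily its $\iota$-edge. After this edge has been taken, the value of the node stays above its escape value, and it keeps only that edge until step $N$. This happens at most once per node. If at some time no old node has a strict improvement, the values of the old nodes do not change again up to step $N$.

Hence after $N-1$ steps there is no strict improvement at an old node. The values of the old nodes then satisfy (1) for $\iota\cup\sigma_\bot$, so they are those of $\iota$. A deterministic strategy with these values agrees with $\iota$.

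From step $N$ on, the value of $z_N$ has more nodes of color $h$ than any simple path in $\mathcal B_{d,k}$. So player 1 never prefers it at a guard. By Lemma 1, the valuations, and with them the improvements, are those of the run on $\mathcal B_{d,k}$. ∎

### A.4 Comparison with Deterministic Strategies

**Proof of Theorem 10.** (a) By Lemma 8, it suffices to start from $\iota$ on $\mathcal B_{d,k}$. We show by induction that the iteration passes through the strategies $\rho_{m,t}$, up to two deviations.

1. The advancing segment left from a previous round is longer by one node. No argument above used its length.
2. A cell that is open in $\rho_{m,t}$ may use one loop edge. This is the loop edge of $v$ at an odd time, or that of $u$ at an even time if the cell is ripe.

In a cell of the second kind, no cycle is closed, and $u$ and $v$ keep the coarse value $y_j$. No base or selector moves to it. So Lemma 5 remains valid, as do all comparisons at lanes, closed cells, selectors and bases. At these nodes, the iteration takes exactly the best edges named in (L1), (L3) and (L4).

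It remains to check a cell that is not closed. Let $D$ be its deadline.

* **$t$ is odd.** Then $u$ exits and $\alpha\preceq\beta-3$. The loop edge of $v$ offers $\alpha+1$, so $v$ exits next. If the cell is ripe, the loop edge of $u$ offers $\beta+2$ or $\alpha+3$, and $u$ loops next. Otherwise that edge is worse. A ripe cell stays ripe in this step. When a new round begins, this follows from Lemma 4(c), since the cell stands for a word after $w_{m+1}$ and the selector above it does not move.
* **$t$ is even and $t<D$.** Then $v$ exits and $\alpha=\beta+3$. The loop edge of $u$ offers at most $\beta+2$, so $u$ exits next. Either choice at $v$ is allowed at the next time.
* **$t$ is even and $t\ge D$.** If the cell is not ripe, both nodes exit and both loop edges are worse. Otherwise the cell is $p$ and $t=T$. Then $u_p$ loops by the first case, and the cell closes in this step.

This completes the induction.

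(b) Add to $\mathcal A_{d,k}$ another $k$ nodes of player 0 and color 0, each with edges to $e_0$ and $e_1$ and with no incoming edge. They do not affect any other value. Run the deterministic iteration on the other nodes.

During the rounds, $e_0$ is the better signal at even times and $e_1$ at odd times. After each of these steps, switch the $k$ new nodes to the better signal, one at a time. Every such switch is a strict improvement, which gives at least $k\cdot k^d$ steps. ∎

**Proof of Theorem 11.** Let $\sigma_0,\dots,\sigma_R$ be the sequence, with valuations $x_0,\dots,x_R$ and $R\ge1$. Since the steps are greedy and values never decrease,
$$x_t(v)\succeq\wp(v)+x_{t-1}(v')\tag{2}$$
holds for every edge $(v,v')$ of player 0 and every $t\ge1$.

Call $(v,t)$ *late* if $x_t(v)\prec x_R(v)$. Then $x_t(v)$ is finite and $v\ne\bot$. Given a late pair with $t\ge1$, choose a successor $v'$ as follows. If $v\in V_0$, let it attain the maximum in (1) for $\sigma_R$. If $v\in V_1$, let it attain the minimum in (1) for $\sigma_t$. In both cases,
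$$\wp(v)+x_{t-1}(v')\preceq x_t(v)\prec x_R(v)\preceq\wp(v)+x_R(v').$$
So (2) holds for this edge, and $(v',t-1)$ is late. Some pair $(v,R-1)$ is late. Starting from it, we obtain a walk of $R-1$ edges that is consistent with $\sigma_R$.

Let $n_i$ be the number of nodes of color $i$. Put $W_0=1$, $W_1=n+1$, and $W_{i+1}=(n_i+1)W_i$ for $1\le i<d$. Define the linear map
$$\Phi(\wp)=\sum_{i=0}^{d-1}(-1)^i\wp_iW_i .$$
On profiles of sets of nodes, $\Phi$ preserves the order, and its values differ by less than $W_d$. Both $x_t(v)-\wp(v)$ and $x_{t-1}(v')$ are such profiles. We may therefore apply $\Phi$ to (2) and sum along the walk. This shows that the walk, without its last node, has $\Phi$-weight less than $W_d$.

Decompose the walk into a simple path and simple cycles. The path has weight greater than $-W_d$, and the cycles have total length at least $R-n$. Every cycle is even, because $\sigma_R$ is reasonable.

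Each cycle has weight at least its length. This is clear if it contains only color 0. If its largest color is $j\ge2$, its weight is at least
$$W_j-\sum_{i=1}^{j-1}n_iW_i=W_1>n .$$

Hence $R-n<2W_d$, and so $R\le3W_d$. Finally, the inequality of arithmetic and geometric means gives
$$W_d=(n+1)\prod_{i=1}^{d-1}(n_i+1)\le(n+1)\Bigl(\frac n{d-1}+1\Bigr)^{d-1}.\qquad∎$$
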